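\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\renewcommand{\div}{\operatorname{div}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}
\newcommand{\rin}{\mathrm{in}}
\newcommand{\rout}{\mathrm{out}}
\newcommand{\rw}{\mathrm{w}}
\newcommand{\rn}{\mathrm{n}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of the dissipation node axioms for Oseen flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the dissipation node axioms that Reis and Schaller state for Oseen equations on a bounded Lipschitz domain. The inputs are velocity and normal stress on two boundary parts that do not touch, and the convection field is bounded, solenoidal and tangential. Pressure and inflow stress are treated as one Lagrange multiplier, so that a single Lax--Milgram problem suffices. The original formulas define a multivalued map, and the axioms are proved for its graph. We show that this reading is unavoidable on the original state spaces. After a projection of the state, the same proof gives a single-valued node with the full input space.
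\end{abstract}

\maketitle

\section{Introduction}

The purpose of this article is to simplify the proof of the main theorem of {\sc Reis} and {\sc Schaller} \cite[Thm.~4.3]{RS}. That theorem asserts that the boundary controlled Oseen equations define a \emph{dissipation node}, which is the central object in the theory of port-Hamiltonian system nodes \cite{PRS}, see also \cite{Sta}. All references to \cite{RS} are to the preprint of May 2023.

The fluid occupies a bounded Lipschitz domain $\Omega\subset\R^d$, $d\ge2$, whose boundary consists of an inflow part, a wall and an outflow part. Its velocity $v$, momentum $p=\rho v$ and pressure $P$ obey
\begin{equation}\label{eq:oseen}
\begin{gathered}
\dot p=\div\sigma+\rho(b\cdot\nabla)v,\qquad \div v=0,\qquad \sigma=\mu\nabla v-PI_d,\\
v|_{\Gamma_\rin}=u_v,\qquad v|_{\Gamma_\rw}=0,\qquad \sigma\rn|_{\Gamma_\rout}=u_\sigma .
\end{gathered}
\end{equation}
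Here $\mu,\rho>0$ are constants, $\rn$ is the outer unit normal, and $b$ is bounded, solenoidal and tangential to the boundary. The parts $\Gamma_\rin$ and $\Gamma_\rout$ are non-empty and do not touch. The input is $u=(u_v,u_\sigma)$, and the output is $y=(y_\sigma,y_v)=(\sigma\rn|_{\Gamma_\rin},v|_{\Gamma_\rout})$. The theorem concerns the assignment $M:(v,u)\mapsto(\dot p,-y)$.

One point in its statement has to be corrected. A dissipation node is an \emph{operator} satisfying four axioms, but $M$ is not single-valued. Indeed, $v=0$ and any nonzero $P\in C_c^\infty(\Omega)$ give $u=0$ and $\dot p=-\nabla P\neq0$. No choice of pressure turns $M$ into a node on the state spaces of \cite{RS} (Proposition~\ref{prop:single}). We therefore read $M$ as a linear relation and prove all four axioms for it, with the hypotheses and spaces of \cite{RS} (Theorem~\ref{thm:main}). The proof also covers a smaller state space, on which we obtain a dissipation node in the literal sense without restricting the inputs.

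In \cite{RS}, the axioms are verified one after another. This takes three Lax--Milgram problems, each followed by a recovery of the pressure and an identification of boundary values. The closedness of the state equation needs, in addition, a criterion from \cite{PRS}, an a priori $H^1$-estimate and the Banach--Steinhaus theorem. Our proof rests on the observation that the constraints $\div v=0$ and $v|_{\Gamma_\rin}=u_v$ form one surjective operator, whose Lagrange multiplier is $(P,y_\sigma)$. A single stationary problem then describes $M$ by two equations with bounded coefficients, see \eqref{eq:param}. Both closedness axioms and both solvability axioms can be read off from these equations. Apart from basic Hilbert and Sobolev space theory, we quote only the classical solvability of $\div w=q$ in $H_0^1$. This is the dual form of the de Rham theorem, which \cite{RS} also takes from the literature.

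The tools are not new. Lagrange multipliers for Dirichlet conditions are due to {\sc Babu\v{s}ka} \cite{Bab}, and they were used for boundary stresses of fluids in \cite{GH}. We solve the resulting saddle point problem by the standard argument of {\sc Brezzi} \cite{Bre}; see \cite{Fab} for the Stokes system with mixed boundary conditions. Parametrizing a dissipative graph by its resolvent goes back to {\sc Minty} \cite{Min}. The projection of the state follows {\sc Raymond} \cite{Ray} and is in the spirit of the form method of \cite{AtE}. Algebraic constraints in system nodes are studied in \cite{EJR}, and a relation-based port-Hamiltonian model of an incompressible solid with a traction port is given in \cite{FR}.

Section~\ref{sec:nodes} states the axioms in terms of graphs. Section~\ref{sec:main} contains the setting and the complete proof. Section~\ref{sec:single}, which is not needed for that proof, determines when the relation is an operator.

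All spaces are real. We write $\ip{\cdot}{\cdot}$ for inner products in $L^2$ and for duality pairings, and $\|\cdot\|$ for the $L^2$-norm. The rows of $\nabla v$ are the gradients of the components of $v$. The divergence of a matrix field is taken row by row, and $H(\div,\Omega;\R^{d\times d})$ consists of the matrix fields in $L^2$ whose divergence is in $L^2$.

\section{Dissipation nodes and their graphs}\label{sec:nodes}

Let $\X$ and $\U$ be Hilbert spaces, where $\X$ is identified with its dual. We consider subspaces $M\subset\X\times\U\times\X\times\U^*$ and write their elements as $(x,u,f,-y)$. The set of pairs $(x,u)$ occurring in $M$ is denoted by $\dom M$, and the set of triples $(x,u,f)$ by $P_\X M$.

\begin{defn}[Dissipation relation, dissipation node]\label{def:node}
We call $M$ a \emph{dissipation relation} on $(\X,\U)$ if
\begin{enumerate}[(a)]
\item $M$ is closed, and $\ip{f}{x}\le\ip{y}{u}$ for all $(x,u,f,-y)\in M$;
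\item $P_\X M$ is closed;
\item for each $u\in\U$ there is an $x\in\X$ with $(x,u)\in\dom M$;
\item for some $\lambda>0$, the set $\{\lambda x-f\mid (x,0,f)\in P_\X M\}$ is dense in $\X$.
\end{enumerate}
If, moreover, $M$ is the graph of an operator $(x,u)\mapsto(f,-y)$, then it is a \emph{dissipation node}. Its \emph{main operator} $F$ is given by $Fx=f$ for $(x,0,f)\in P_\X M$.
\end{defn}

For operators, (a)--(d) are exactly the four conditions of \cite[Def.~3.1]{RS}.

\section{The Oseen system as a dissipation relation}\label{sec:main}

\subsection{Assumptions on the domain and the coefficients}\label{sec:ass}

As in \cite{RS}, we assume the following from now on.
\begin{itemize}
\item $\Omega\subset\R^d$, $d\ge2$, is a bounded Lipschitz domain with boundary $\Gamma$.
\item $\Gamma_\rin,\Gamma_\rw,\Gamma_\rout$ are disjoint, relatively open Lipschitz subsets of $\Gamma$ whose closures cover $\Gamma$. In particular, their union has full surface measure.
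\item $\Gamma_\rin$ and $\Gamma_\rout$ are non-empty and have disjoint closures.
\item $\mu,\rho>0$, and $b\in L^\infty(\Omega;\R^d)$ has zero divergence and zero normal trace. That is, $\ip{b}{\nabla\psi}=0$ for all $\psi\in H^1(\Omega)$.
\end{itemize}

\subsection{Function spaces and boundary values}

We use two classical facts on bounded Lipschitz domains.
\begin{itemize}
\item[(T)] The trace $\gamma:H^1(\Omega;\R^d)\to H^{1/2}(\Gamma;\R^d)$ is bounded and onto, and its kernel is $H^1_0(\Omega;\R^d)$ \cite[Sec.~1.5.1]{Gri}.
\item[(D)] Each $q\in L^2(\Omega)$ with $\int_\Omega q=0$ is the divergence of a field in $H^1_0(\Omega;\R^d)$ \cite{Bog}, \cite[Ch.~I, Cor.~2.4]{GR}.
\end{itemize}
For $i\in\{\rin,\rout\}$, let $T_i=H_0^{1/2}(\Gamma_i;\R^d)$ be the space of fields on $\Gamma_i$ whose zero extension lies in $H^{1/2}(\Gamma;\R^d)$, with the norm of this extension. Its dual is $T_i^*=H^{-1/2}(\Gamma_i;\R^d)$. We set
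\[
\U=T_\rin\times T_\rout^*,\qquad
W=\{\varphi\in H^1(\Omega;\R^d)\mid \gamma\varphi=0\text{ on }\Gamma_\rw\},
\]
so that $\ip{y}{u}=\ip{y_\sigma}{u_v}+\ip{u_\sigma}{y_v}$ for $u=(u_v,u_\sigma)\in\U$ and $y=(y_\sigma,y_v)\in\U^*$.

For $\varphi\in W$, let $\gamma_i\varphi$ be the restriction of $\gamma\varphi$ to $\Gamma_i$. If $\chi\in C_c^\infty(\R^d)$ equals $1$ on $\Gamma_\rin$ and $0$ on $\Gamma_\rout$, then the zero extensions of $\gamma_\rin\varphi$ and $\gamma_\rout\varphi$ are the traces of $\chi\varphi$ and $(1-\chi)\varphi$. Hence, by (T),
\[
(\gamma_\rin,\gamma_\rout):W\to T_\rin\times T_\rout
\]
is bounded and onto, with kernel $H_0^1(\Omega;\R^d)$. The normal traces $\gamma_{\rn,i}\sigma\in T_i^*$ of $\sigma\in H(\div,\Omega;\R^{d\times d})$ are the unique functionals with
\begin{equation}\label{eq:green}
\forall\,\varphi\in W:\quad
\ip{\div\sigma}{\varphi}+\ip{\sigma}{\nabla\varphi}
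=\ip{\gamma_{\rn,\rin}\sigma}{\gamma_\rin\varphi}+\ip{\gamma_{\rn,\rout}\sigma}{\gamma_\rout\varphi}.
\end{equation}
They exist because the left-hand side is bounded in $\varphi$ and vanishes on $H^1_0(\Omega;\R^d)$.

Finally, for $i\in\{\rin,\rout\}$ we fix $\psi_i\in C_c^\infty(\R^d)$ with
\begin{equation}\label{eq:bump}
\psi_i=0\text{ on }\Gamma\setminus\Gamma_i,\qquad
\eta_i:=\int_\Omega\nabla\psi_i=\int_\Gamma\psi_i\,\rn\neq0 .
\end{equation}
If there were no such function, $\rn$ would vanish almost everywhere on the non-empty, relatively open set $\Gamma_i$.

\subsection{The relation and the four axioms}

For $v\in W$, $P\in L^2(\Omega)$, $f\in L^2(\Omega;\R^d)$, $u\in\U$ and $y\in\U^*$, consider the system
\begin{equation}\label{eq:strong}
\begin{gathered}
\sigma:=\mu\nabla v-PI_d\in H(\div,\Omega;\R^{d\times d}),\qquad \div v=0,\\
f=\div\sigma+\rho(b\cdot\nabla)v,\qquad
u=(\gamma_\rin v,\gamma_{\rn,\rout}\sigma),\qquad
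y=(\gamma_{\rn,\rin}\sigma,\gamma_\rout v).
\end{gathered}
\end{equation}
These are the formulas by which $M$ is defined in \cite[Sec.~4.3]{RS}. Thus
\[
M=\{(v,u,f,-y)\mid \eqref{eq:strong}\text{ holds for some }P\in L^2(\Omega)\}.
\]
The state space in \cite[Thm.~4.3]{RS} is $L^2(\Omega;\R^d)$, whereas the text preceding that theorem uses $L^2_\sigma=\{v\in L^2(\Omega;\R^d)\mid\div v=0\}$. To treat both, let $\X$ be a closed subspace of $L^2(\Omega;\R^d)$ with orthogonal projection $\Pi$, and put
\[
M_\X=\{(\Pi v,u,f,-y)\mid (v,u,f,-y)\in M,\ f\in\X\}.
\]
For $\X=L^2(\Omega;\R^d)$ this is $M$ itself. For $\X=L^2_\sigma$ it is the part of $M$ with $f\in L^2_\sigma$. In both cases $\Pi v=v$, so a reader interested only in these spaces may omit $\Pi$.

We collect the two constraints in the bounded operator
\[
B:W\to L^2(\Omega)\times T_\rin,\qquad B\varphi=(\div\varphi,\gamma_\rin\varphi),
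\]
and set $V_0=\ker B$.

\begin{lem}\label{lem:B}
The operator $B$ has a bounded right inverse $E$. For $\ell\in W^*$ and $m\in L^2(\Omega)\times T_\rin^*$, we have $\ell=B^*m$ if and only if $\ell|_{V_0}=0$ and $m=E^*\ell$.
\end{lem}

\begin{proof}
Given $(q,g)\in L^2(\Omega)\times T_\rin$, choose $w\in W$ with $\gamma_\rin w=g$. By \eqref{eq:bump}, the field $e=\psi_\rout\eta_\rout\in W$ has $\gamma_\rin e=0$ and $\int_\Omega\div e=|\eta_\rout|^2\ne0$. After adding a multiple of $e$ to $w$, we may thus assume that $q-\div w$ has mean zero. By (D), it equals $\div w_0$ for some $w_0\in H_0^1(\Omega;\R^d)$, and then $B(w+w_0)=(q,g)$. So $B$ is onto, and we take for $E$ the inverse of its restriction to the orthogonal complement of $V_0$ in $W$.

If $\ell=B^*m$, then $\ell|_{V_0}=0$ and $E^*\ell=m$. Conversely, if $\ell|_{V_0}=0$, then $\ell=B^*E^*\ell$, because $\varphi-EB\varphi\in V_0$ for all $\varphi\in W$.
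\end{proof}

On $H^1(\Omega;\R^d)$ we define the bounded bilinear form
\[
a(v,\varphi)=\mu\ip{\nabla v}{\nabla\varphi}-\rho\ip{(b\cdot\nabla)v}{\varphi}.
\]
For $v\in C^\infty(\overline\Omega;\R^d)$ we have $\ip{(b\cdot\nabla)v}{v}=\frac12\ip{b}{\nabla|v|^2}=0$. By density,
\begin{equation}\label{eq:avv}
\forall\,v\in H^1(\Omega;\R^d):\quad a(v,v)=\mu\|\nabla v\|^2 .
\end{equation}

\begin{lem}\label{lem:weak}
The system \eqref{eq:strong} is equivalent to
\begin{equation}\label{eq:weak}
\begin{gathered}
Bv=(0,u_v),\qquad y_v=\gamma_\rout v,\\
\forall\,\varphi\in W:\quad a(v,\varphi)+\ip{f}{\varphi}-\ip{u_\sigma}{\gamma_\rout\varphi}=\ip{(P,y_\sigma)}{B\varphi}.
\end{gathered}
\end{equation}
\end{lem}

\begin{proof}
The first line repeats the conditions on $\div v$, $\gamma_\rin v$ and $\gamma_\rout v$. Since $\ip{PI_d}{\nabla\varphi}=\ip{P}{\div\varphi}$, the second line can be rearranged as
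\[
\forall\,\varphi\in W:\quad
\ip{f-\rho(b\cdot\nabla)v}{\varphi}+\ip{\sigma}{\nabla\varphi}
=\ip{y_\sigma}{\gamma_\rin\varphi}+\ip{u_\sigma}{\gamma_\rout\varphi}.
\]
This identity follows from \eqref{eq:strong} by \eqref{eq:green}. Conversely, if it holds, then testing with $\varphi\in H_0^1(\Omega;\R^d)$ gives $\div\sigma=f-\rho(b\cdot\nabla)v\in L^2(\Omega;\R^d)$. The uniqueness of the functionals in \eqref{eq:green} then gives $y_\sigma=\gamma_{\rn,\rin}\sigma$ and $u_\sigma=\gamma_{\rn,\rout}\sigma$.
\end{proof}

We can now prove the main result.

\begin{thm}[Node axioms for the Oseen system]\label{thm:main}
Under the assumptions of Section~\ref{sec:ass}, let $\X$ be a closed subspace of $L^2(\Omega;\R^d)$ containing $V_0$, for instance $L^2(\Omega;\R^d)$ or $L^2_\sigma$. Then $M_\X$ is a dissipation relation on $(\X,\U)$, where
$\U=H_0^{1/2}(\Gamma_\rin;\R^d)\times H^{-1/2}(\Gamma_\rout;\R^d)$.
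\end{thm}

\begin{proof}
\emph{Step 1: Dissipativity.} Let \eqref{eq:weak} hold with $f\in\X$. Choosing $\varphi=v$ and using \eqref{eq:avv}, we get
\begin{equation}\label{eq:power}
\ip{f}{\Pi v}-\ip{y}{u}=\ip{f}{v}-\ip{y}{u}=-\mu\|\nabla v\|^2\le0 .
\end{equation}

\emph{Step 2: One stationary problem.} Given $(z,u)\in\X\times\U$, we solve \eqref{eq:weak} with $f=\Pi v-z$ for the unknowns $(v,P,y)$. The constraint $Bv=(0,u_v)$ means that
\[
v=w+v_0,\qquad w:=E(0,u_v),\qquad v_0\in V_0 .
\]
Let $\ell(\varphi)$ be the left-hand side of the second line of \eqref{eq:weak}. By Lemma~\ref{lem:B}, that line is equivalent to $\ell|_{V_0}=0$ together with $(P,y_\sigma)=E^*\ell$. As $\Pi v_0=v_0$, the condition $\ell|_{V_0}=0$ reads
\[
\forall\,\varphi\in V_0:\quad
a(v_0,\varphi)+\ip{v_0}{\varphi}
=\ip{z-\Pi w}{\varphi}+\ip{u_\sigma}{\gamma_\rout\varphi}-a(w,\varphi).
\]
By \eqref{eq:avv}, the form on the left is coercive in the $H^1$-norm. The Lax--Milgram lemma gives a unique solution $v_0$, which depends linearly and boundedly on $(z,u)$. The same is then true of $v$, of $(P,y_\sigma)=E^*\ell$ and of $y_v=\gamma_\rout v$.

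Write $R(z,u)=\Pi v$ and $S(z,u)=y$. These are bounded operators from $\X\times\U$ to $\X$ and to $\U^*$, respectively, and
\begin{equation}\label{eq:param}
(x,u,f,-y)\in M_\X
\quad\Longleftrightarrow\quad
x=R(x-f,u)\ \text{ and }\ y=S(x-f,u).
\end{equation}
Indeed, by Lemma~\ref{lem:weak}, each side says that the unique solution with data $(z,u)=(x-f,u)$ has $\Pi v=x$ and output $y$.

\emph{Step 3: The axioms.} By \eqref{eq:param}, $M_\X$ is the kernel of a bounded operator, and so is
\[
P_\X M_\X=\{(x,u,f)\mid x=R(x-f,u)\}.
\]
Both are therefore closed. Together with Step~1, this proves (a) and (b). For $u\in\U$ and $x=R(0,u)$ we have $(x,u,x)\in P_\X M_\X$, which proves (c). For $z\in\X$ and $x=R(z,0)$ we have $(x,0,x-z)\in P_\X M_\X$. So for $\lambda=1$ the set in (d) is all of $\X$.
\end{proof}

The identity \eqref{eq:power} is also the power balance of the flow. If $p=\rho v\in C^1([0,T];L^2(\Omega;\R^d))$ satisfies $(v,u,\dot p,-y)\in M$ at all times, then
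\[
\frac{\mathrm d}{\mathrm dt}\,\frac{\|p\|^2}{2\rho}=-\mu\|\nabla v\|^2+\ip{y_\sigma}{u_v}+\ip{u_\sigma}{y_v}.
\]

\section{Single-valuedness and the choice of state space}\label{sec:single}

Let $\X_0$ be the closure of $V_0$ in $L^2(\Omega;\R^d)$. This is the smallest state space allowed in Theorem~\ref{thm:main}, and it is the only one for which $M_\X$ is an operator.

\begin{prop}[Dissipation node for the Oseen system]\label{prop:single}
Under the assumptions of Section~\ref{sec:ass}, the following holds.
\begin{enumerate}[(i)]
\item $M_{\X_0}$ is a dissipation node on $(\X_0,\U)$.
\item If $\X\supsetneq\X_0$ is a closed subspace of $L^2(\Omega;\R^d)$, then no dissipation node on $(\X,\U)$ has its domain contained in $\dom M$ or in $\dom M_\X$.
\item Both $L^2(\Omega;\R^d)$ and $L^2_\sigma$ are strictly larger than $\X_0$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) By Theorem~\ref{thm:main}, only single-valuedness remains to be shown. Let $(0,0,f,-y)\in M_{\X_0}$. The underlying velocity $v$ lies in $V_0$, so $v=\Pi v=0$. Now \eqref{eq:weak} shows that $f\in\X_0$ is orthogonal to $V_0$. Hence $f=0$, and $y=S(0,0)=0$.

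(ii) The main operator $F$ of such a node would satisfy $\dom F\subset V_0$. It is closed and dissipative, so $\lambda I-F$ has closed range and is onto for the $\lambda$ in (d). Take a nonzero $g\in\X$ orthogonal to $\X_0$ and solve $\lambda x-Fx=g$. Then $\lambda\|x\|^2\le\ip{g}{x}=0$. Thus $x=0$ and $g=0$, a contradiction.

(iii) By the divergence theorem, $\ip{\nabla\psi_\rin}{\varphi}=\int_\Gamma\psi_\rin\,\varphi\cdot\rn=0$ for all $\varphi\in V_0$. For the constant field $\eta_\rin\in L^2_\sigma$, however, \eqref{eq:bump} gives $\ip{\nabla\psi_\rin}{\eta_\rin}=|\eta_\rin|^2\neq0$. So $\eta_\rin\notin\X_0$.
\end{proof}

\begin{rem}[Recovering the flow from the node]
The passage from $M$ to $M_{\X_0}$ loses no information. Let $\Pi_0$ be the orthogonal projection onto $\X_0$, and put $Nu_v=(I-\Pi_0)E(0,u_v)$. Whenever $Bv=(0,u_v)$, we have $v=\Pi_0v+Nu_v$. For $f\in L^2(\Omega;\R^d)$, the functional $\ip{(I-\Pi_0)f}{\cdot\,}$ vanishes on $V_0$. By Lemma~\ref{lem:B}, it equals $B^*(Q,N^*f)$ for some $Q\in L^2(\Omega)$. Subtracting this from \eqref{eq:weak} shows that $(v,u,f,-y)\in M$ if and only if
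\[
v=\Pi_0v+Nu_v\quad\text{and}\quad
\big(\Pi_0v,\,u,\,\Pi_0f,\,-(y_\sigma-N^*f,\,y_v)\big)\in M_{\X_0}.
\]
The subtraction replaces $f$ by $\Pi_0f\in L^2_\sigma$ and leaves $(v,u)$ unchanged. In particular, $\dom M_{L^2_\sigma}=\dom M$.

Now consider a solution of \eqref{eq:oseen} for which $p$ and $u_v$ are continuously differentiable with values in $L^2(\Omega;\R^d)$ and $T_\rin$. The node governs $\Pi_0p$, and the remaining momentum is $\rho Nu_v$. Since $N^*\Pi_0=0$, the physical inflow stress equals the first output of the node plus $N^*\dot p=\rho N^*N\dot u_v$. Such a dependence of the pressure on the time derivative of the Dirichlet data is known from \cite{Ray}.
\end{rem}

\section{Conclusion}

Under the hypotheses of \cite{RS}, we have derived the four dissipation node axioms for the graph of the Oseen system from its weak formulation and one coercive problem. On the original state spaces, this graph is necessarily multivalued. On the closure of the solenoidal fields that vanish on the inflow part and the wall, the same argument yields a single-valued dissipation node with the original input space.

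\end{document}
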